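\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\loc}{\mathrm{loc}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Output tracking without a transfer function: analytic nonlinear and time-varying parabolic equations on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the outputs of a parabolic equation on an interval, with a Dirichlet input at one end and a sensor at the other. The equation is real analytic and may be time-varying and fully nonlinear. All statements are local in time. For inputs in $H^3_{\loc}$, and with no smallness assumption, a Gevrey signal is an output if and only if its continuation from the sensor does not blow up and a series built on its derivatives converges. The series is that of the heat equation, with the length of the interval measured at each time in the metric given by the diffusivity along the solution. The blow-up condition cannot be removed in general, and we prove a perturbation theorem which ensures it. For linear time-varying equations it is not needed, and we describe explicitly the outputs of all $L^2_{\loc}$ inputs. In the proofs, a telescoping energy identity replaces the Laplace transform.
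\end{abstract}

\section{Introduction}
This paper is about the single-input single-output system
\begin{equation}\label{eq:sys}
\left\lbrace\begin{array}{rcll}
z_{xx} &=& F(t,x,z,z_x,z_t), & t\in I,\quad 0<x<1,\\
\partial_x^{1-\sigma}z(t,0) &=& 0,\\
z(t,1) &=& u(t),\\
y(t) &=& \partial_x^{\sigma}z(t,0).
\end{array}\right.
\end{equation}
Here $I$ is an open interval, and $\sigma\in\{0,1\}$ tells whether the sensor measures a temperature or a flux. The function $F$ is real analytic on an open set $\mathcal O\subset\mathbb R^5$. We write $F_i$ for its partial derivatives and assume that
\[
\mu:=F_5>0.
\]
This covers the quasilinear equations $z_t=a(t,x,z,z_x)z_{xx}+f(t,x,z,z_x)$ with $a>0$, for which $\mu=1/a$. It also covers fully nonlinear parabolic equations, once they are solved for $z_{xx}$.

We ask which signals $y$ the system can produce. For the heat equation the exact answer is due to Davron and Lissy \cite{DL}, and Davron \cite{D} extended it to a class of irrational transfer functions. Both works read the answer from the modulus of the transfer function on the imaginary axis. System \eqref{eq:sys} has in general no transfer function. We show that the time-domain form of their criterion survives, with a radius which depends on time and on the solution.

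\subsection{Nonlinear equations}
\subsubsection{Problem statement}
Put $U:=(t,x,z,z_x,z_t)$. A \textit{solution} on a relatively open subset of $\{x\ge0\}$ is a real $C^\infty$ function $z$, with $U\in\mathcal O$, which satisfies the first two lines of \eqref{eq:sys}. Along a solution, $\mu$ stands for $\mu(U)$.

\begin{Definition}
A solution is regular on a set if, on this set, $U$ stays in a compact subset of $\mathcal O$ and $z_{xt}$, $z_{tt}$ are bounded. We denote by $\mathcal Y(I)$ the set of outputs of the solutions on $I\times[0,1)$ which are regular on $J\times[0,1)$ for every compact $J\subset I$, and whose input $u=z(\cdot,1)$ lies in $H^3_{\loc}(I)$.
\end{Definition}

By the Schauder estimates, any classical solution which is of class $C^{1+\alpha/2,2+\alpha}$ up to the boundary and has an input in $H^3_{\loc}$ is regular in this sense. No initial state is prescribed. If $z=0$ is a solution, starting from rest amounts to taking $0\in I$ and $y=0$ for $t\le0$.

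We call a signal $y$ \textit{admissible} if it is Gevrey of order $2$, that is $|y^{(n)}|\le C^{n+1}(2n)!$ locally on $I$, and if the value it prescribes for $U(t,0)$ lies in $\mathcal O$. Such a signal determines a unique solution near $x=0$ (Lemma \ref{lem:CK}). Let
\[
\Omega_y=\{t\in I,\ 0\le x<X_y(t)\}
\]
be the union of the rectangles $J\times[0,X)$, with $J\subset I$ open, which carry a solution with output $y$. These solutions glue to a solution $z_y$ on $\Omega_y$, the \textit{continuation} of $y$. We must decide whether it reaches $x=1$, and whether its trace there is in $H^3_{\loc}$. The relevant length is
\[
L_y(t):=\int_0^1\sqrt{\mu}\,dx,
\]
where $\mu$ is evaluated along $z_y$ on $\Omega_y$ and is set equal to $1$ elsewhere. For a compact interval $J$, a function $R\ge0$ and $m\in\mathbb N$, we put
\[
[y]_{m,R,J}^2:=\sum_{n=0}^\infty\frac{4^n}{(4n+2\sigma)!}\int_J R(t)^{4n}\,|y^{(n+m)}(t)|^2\,dt .
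\]

\subsubsection{Main results}
\begin{Theorem}\label{th:main}
A signal $y$ belongs to $\mathcal Y(I)$ if and only if it is admissible and, for every compact interval $J\subset I$,
\begin{enumerate}
\item[(i)] $z_y$ is regular on $\Omega_y\cap(J\times[0,1))$;
\item[(ii)] $[y]_{3,L_y,J}<\infty$.
\end{enumerate}
\end{Theorem}

Condition (i) is an a priori bound: it does not assume that $z_y$ exists up to $x=1$. Existence comes from the next result, an analogue of the Cauchy--Hadamard formula. Let $R_y(t_0)$ be the supremum of the constants $R$ such that $[y]_{3,R,J}<\infty$ for some neighbourhood $J$ of $t_0$.

\begin{Theorem}\label{th:radius}
Let $y$ be admissible, $t_0\in I$ and $X=X_y(t_0)$. Then, along $z_y$,
\[
R_y(t_0)\ge\int_0^X\sqrt{\mu(t_0,x)}\,dx .
\]
Equality holds if $X<\infty$ and $z_y$ is regular on $\Omega_y\cap(J\times[0,X))$ for some neighbourhood $J$ of $t_0$. In particular, if $y\in\mathcal Y(I)$ and its input is not smooth near $t_0$, then $R_y(t_0)=L_y(t_0)$.
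\end{Theorem}

The third result ensures (i) under hypotheses which do not involve $z_y$.

\begin{Theorem}\label{th:stab}
Let $\bar y\in\mathcal Y(I)$. Let $J\subset I$ be a compact interval and $J'$ an open interval whose closure lies in the interior of $J$. Let $R\in C^0(J)$. Assume either that $R>L_{\bar y}$ on $J$, or that $\mu$ depends only on $(t,x)$ and $R=L_{\bar y}$. Then for every $B>0$ there is $\epsilon>0$ such that every $y\in C^\infty(J)$ with
\[
[y]_{3,R,J}\le B,\qquad \|y-\bar y\|_{L^2(J)}\le\epsilon,
\]
belongs to $\mathcal Y(J')$.
\end{Theorem}

\begin{Remark}
\begin{itemize}
\item Condition (i) cannot be removed. Take $z_t=z_{xx}-z^2$, $\sigma=0$, and let $y$ be a large constant. The series vanishes, but $z_y$ blows up before $x=1$.
\item For semilinear equations $L_y$ does not depend on $y$. The outputs then lie in a vector space which does not depend on the nonlinearity. Up to shrinking the time interval, they form an open subset of it.
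\item For quasilinear equations, linearization does not predict the outputs. Take $z_t=(e^zz_x)_x$ starting from rest, and an arbitrarily small input $u\ge0$ in $H^3$, with $u(t_0)>0$, which is not smooth near $t_0$. The maximum principle and Theorem \ref{th:radius} give $R_y(t_0)=\int_0^1e^{-z/2}dx<1$. Hence $y$ is not an output of the heat equation, whatever the input.
\item We do not treat closed horizons. There a condition at the final time is needed, already for the heat equation \cite{DL}.
\end{itemize}
\end{Remark}

\subsection{Linear time-varying equations}
Let the first line of \eqref{eq:sys} be
\begin{equation}\label{eq:lin}
z_t=a(t,x)z_{xx}+b(t,x)z_x+c(t,x)z,
\end{equation}
with $a>0$, $b$, $c$ real analytic near $I\times[0,1]$. We say that a solution on $I\times[0,1)$ has the input $u\in L^2_{\loc}(I)$ if $z(\cdot,x)\to u$ weakly in $L^2_{\loc}(I)$ as $x\to1$.

\begin{Theorem}\label{th:lin}
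Let $L(t)=\int_0^1a(t,x)^{-1/2}dx$. The outputs of \eqref{eq:lin} for inputs in $L^2_{\loc}(I)$ are exactly the $y\in C^\infty(I)$ such that, for every compact interval $J\subset I$,
\begin{equation}\label{eq:lincrit}
\sum_{n=0}^\infty\frac{4^n}{(4n+2\sigma)!}\int_J L(t)^{4n}\,|y^{(n)}(t)|^2\,dt<\infty .
\end{equation}
\end{Theorem}

In particular the outputs do not depend on $b$ and $c$, and they depend on $a$ only through $L$. In \S\ref{sec:app} we apply this to the equation with polynomial coefficients studied in \cite{D}.

\section{Nonlinear equations}
\subsection{Literature}
For the heat equation on $(0,1)$, the power series of the flatness method converges up to the actuator when $R_y>\sqrt2$, see \cite{MRR}. The true threshold is $1$, and the exact space at the threshold was found in \cite{DL}. That paper and \cite{D} are the closest to ours. Exact output spaces for Grushin-type equations are obtained in \cite{Gru}. These three works concern linear time-invariant systems. Approximate tracking is studied in \cite{BZ}, and for moving sensors in \cite{ABM}.

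For nonlinear parabolic equations, continuation from Gevrey data is the basis of \cite{GL,LR,DPRM,SMJ,LaRo}. These works give sufficient conditions, with constants which come from Cauchy--Kovalevskaya majorants. In the other direction, it is classical that solutions of analytic equations are Gevrey of order $2$ in time, see \cite{KN}. We know of no earlier result in which the two radii match for general quasilinear or time-varying equations, nor of one at the threshold itself.

Several ingredients below have classical sources. Our identity iterates the formula $(\partial_x^2-\partial_t)v^2=2v_x^2$ for caloric $v$, whose first step is the usual Littlewood--Paley identity, and its exponential weight is of Carleman type. Weighting derivatives by powers of the distance to the boundary is in the spirit of \cite{MN}. The gain in Lemma \ref{lem:tame} is the one known for factorially divergent series \cite{Bender}. Theorem \ref{th:radius} resembles the propagation of analyticity for hyperbolic systems \cite{AM}.

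\subsection{Some elementary facts}
The first Lemma is standard, compare \cite{GL,SMJ}.

\begin{Lemma}\label{lem:CK}
Let $K\subset\mathcal O$ be compact and $B>0$. There are $h,C>0$ and a compact $K'\subset\mathcal O$ with the following property. Suppose that on an open interval $J$,
\[
|\varphi^{(n)}|+|\psi^{(n)}|\le B^{n+1}(2n)!,\qquad (t,x_0,\varphi,\psi,\dot\varphi)\in K.
\]
Then $z_{xx}=F(U)$ has a smooth solution on $J\times[x_0,x_0+h]$ with $(z,z_x)=(\varphi,\psi)$ at $x_0$, and it satisfies $U\in K'$ and $|\partial_t^nU|\le C^{n+1}(2n)!$. Moreover, two smooth solutions on $J\times[x_0,X)$ with the same Cauchy data coincide.
\end{Lemma}

\begin{proof}
Where two solutions are close, their difference solves a linear parabolic equation with smooth coefficients. Uniqueness then follows from unique continuation across the lines $x=\text{const}$, see \cite{SS}. For existence we may thus assume that $J$ is short. Put
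\[
\|f\|_r=\sum_n\frac{r^{2n}}{(2n)!}\sup_J|f^{(n)}|,\qquad \|f\|'_r=\sum_n\frac{r^{2n+1}}{(2n+1)!}\sup_J|f^{(n)}| .
\]
The first norm is submultiplicative. For $s<r$ we have $(r-s)\|f\|_s\le\|f\|_r'$ and $(r-s)\|\dot f\|'_s\le\|f\|_r$. Consider the system
\[
z_x=p,\quad p_x=F(t,x,z,p,q),\quad q_x=w,\quad w_x=\partial_t[F(t,x,z,p,q)],
\]
with data $(\varphi,\psi,\dot\varphi,\dot\psi)$. Measure $z,p,q$ in the first norm and $w$ in the second. For $r_0$ and $|J|$ small, the arguments of $F$ are close to constants in $\|\cdot\|_{r_0}$, so $F$ acts through its Taylor series. On a small ball around the data, and for $r_0/2\le s<r\le r_0$, the right-hand side is therefore bounded and Lipschitz from level $r$ to level $s$, with constants $C/(r-s)$. These are the hypotheses of the abstract Cauchy--Kovalevskaya theorem \cite{Nishida}, which gives a solution on an interval whose length depends only on the constants. Finally, $w=p_t$ and $q=z_t$ by integration in $x$.
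\end{proof}

We write $z_n=\partial_t^nz$, $p_n=\partial_t^nz_x$ and $U_n=\partial_t^nU$, so that $U_n=(0,0,z_n,p_n,z_{n+1})$ for $n\ge2$. We arrange the derivatives in one sequence:
\[
v_{2n}:=\sqrt\mu\,z_n,\qquad v_{2n+1}:=p_n,\qquad \partial:=\mu^{-1/2}\partial_x .
\]
The equation gives
\begin{equation}\label{eq:rel}
\partial v_k=v_{k+1}+\phi_k,\qquad |\partial_tv_k-v_{k+2}|\le\frac{|\mu_t|}{2\mu}|v_k|,
\end{equation}
where
\[
\phi_{2n}=\frac{\mu_x}{2\mu^{3/2}}v_{2n},\qquad \phi_{2n+1}=\mu^{-1/2}\big(\partial_t^n[F(U)]-\mu z_{n+1}\big).
\]
In particular
\begin{equation}\label{eq:z2}
\partial_x^2z_2=\mu\,\partial_tz_2+F_4\,\partial_xz_2+G,\qquad G=F_3z_2+D^2F(U)[U_1,U_1].
\end{equation}
We will use the weights
\[
\gamma_k:=\Big(\frac{2^k}{(2k)!}\Big)^{1/2},\qquad\text{for which}\qquad \frac1{\sqrt2\,k}\le\frac{\gamma_k}{\gamma_{k-1}}\le\frac1k .
\]

A \textit{lens} with base $J$, a compact interval, is a set $D_g=\{t\in J,\ 0\le x<g(t)\}$, where $g$ is Lipschitz, positive inside $J$ and zero at its ends. It is a \textit{trapezoid} if $g$ is constant on a subinterval of positive length, the \textit{top}, and affine on the two remaining pieces. For a solution on $D=D_g$ we put
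\[
\rho(t,x):=\int_x^{g(t)}\sqrt\mu\,dx',\qquad \ell(t):=\rho(t,0),\qquad d\nu:=\sqrt\mu\,dx\,dt .
\]
A \textit{double lens} is the union of a lens and of the mirror image of another one, with the same base and the same $\ell$. On a double lens the equation holds across $x=0$, and no boundary condition is imposed.

Our constants depend on numbers $M\ge1$ and $M_k$ such that, on $D$,
\begin{gather}
M^{-1}\le\mu\le M,\qquad |\mu_t|,\ |\mu_x|,\ \rho,\ |\rho_t|,\ |J|\le M,\label{eq:H1}\\
|U_1|\le M,\qquad |D^qF(U)|\le M^qq!\quad(q\ge1),\qquad |v_k|\le M_k\rho^{4-k}\quad(k\ge5).\label{eq:H2}
\end{gather}
If $z$ is regular on a lens, these bounds hold with constants which depend only on the compact set containing $U$, on the bounds for $z_{xt}$ and $z_{tt}$, on $|J|$ and on the Lipschitz constant of $g$. For the last bound, note that $z_2$ is bounded and solves \eqref{eq:z2}, whose coefficients are Lipschitz and whose source is bounded. One then applies the local $L^q$ and Schauder estimates \cite[Ch.~IV]{LSU} on parabolic boxes of size comparable to $\rho$.

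Given a radius $0<r\le M+1$, which may depend on the point, and $3\le N\le\infty$, we set
\begin{gather*}
V_k:=\gamma_kr^k|v_{k+6}|,\qquad \Phi_k:=\gamma_kr^k|\phi_{k+6}|,\qquad \alpha_j:=\gamma_{2j}r^{2j-2}|U_j|,\\
A_N(r):=\sum_{1\le j\le(N+5)/4}0.9^{2j}\alpha_j,\qquad T_N(r)^2:=1+\int_D\Big(p_2^2+\sum_{k\le N}(V_k^2+\Phi_k^2)\Big)d\nu .
\end{gather*}
Thus $A_N$ is a pointwise quantity which sees only the smaller radius $0.9\,r$. We have $\alpha_1\le M$. For $j\ge2$ the numbers $\beta_j:=\gamma_{2j-4}r^{2j-4}|U_j|$ satisfy
\begin{equation}\label{eq:beta}
\alpha_j\le r^2\beta_j,\qquad \beta_2\le C(1+|p_2|+V_0),\qquad \beta_j\le C(V_{2j-4}+V_{2j-5}+V_{2j-6})\quad(j\ge3).
\end{equation}

\begin{Lemma}\label{lem:tame}
Assume \eqref{eq:H1} and \eqref{eq:H2}. There is a nondecreasing function $\mathcal K$, depending only on $M$, with the following property. If $\pi_k\in[0,1]$ and $\pi_{k+j}\le3\pi_k$ for all $k,j\ge0$, then at each point where $A_N(r)$ is finite,
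\[
\sum_{k\le N}\pi_k\Phi_k^2\le\mathcal K(A_N(r))\Big(1+p_2^2+\sum_{k\le N}\pi_kV_k^2\Big).
\]
\end{Lemma}

\begin{proof}
For even $k$ we have $\Phi_k\le CV_k$. Let $k=2n-5\le N$ with $n\ge3$. By the Fa\`a di Bruno formula,
\[
\sqrt\mu\,\phi_{2n+1}=F_3z_n+F_4p_n+\sum_{q\ge2}\frac1{q!}\sum_{\substack{n_1+\dots+n_q=n\\ n_i\ge1}}\mathcal M\,D^qF(U)[U_{n_1},\dots,U_{n_q}],\qquad \mathcal M=\frac{n!}{n_1!\cdots n_q!}.
\]
The first two terms contribute at most $C(V_{k-1}+V_k)$ to $\Phi_k$. The term in which every $n_i$ equals $1$ contributes at most $C^n/n!$.

In the other terms we may assume, at the cost of a factor $q$, that $n_1\ge2$ is the largest part. Then $n\le qn_1$, and the other parts are at most $n/2\le(N+5)/4$. Put $j=n-n_1$. Since $(4n)!/\prod(4n_i)!\ge\mathcal M^4$, we have $\gamma_{2n}\mathcal M\le\mathcal M^{-1}\prod\gamma_{2n_i}$. Also $\gamma_{2n-5}\le Cn^5\gamma_{2n}$ and $\gamma_{2n_1}\le Cn_1^{-4}\gamma_{2n_1-4}$. Hence
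\[
\gamma_kr^k\mathcal M\prod_i|U_{n_i}|\le Cq^4r^{2q-3}\,\frac n{\mathcal M}\,\beta_{n_1}\prod_{i\ge2}\alpha_{n_i}.
\]
Write $\mathcal M=(n/n_2)\mathcal M'$, where $\mathcal M'$ is the multinomial coefficient with parts $n_1,n_2-1,n_3,\dots,n_q$. At least $q-1$ of them are positive, so $\mathcal M'\ge(q-1)!$. Since $\binom{a+b}b\ge2^b$ for $a\ge b$, also $\mathcal M'\ge2^{j-1}$. The geometric mean of these two bounds gives
\[
\frac n{\mathcal M}\le\frac{j\,2^{(1-j)/2}}{\sqrt{(q-1)!}}\le C\frac{0.9^{2j}}{\sqrt{(q-1)!}} .
\]
These terms therefore contribute at most $\sum_{j=1}^{n-2}K_j\beta_{n-j}$, where the $K_j$ do not depend on $n$ and
\[
\sum_jK_j\le\sum_{q\ge2}\frac{C^qA_N(r)^{q-1}}{\sqrt{(q-1)!}}<\infty .
\]
With \eqref{eq:beta} we obtain $\Phi_k\le\sum_{j\le k}K'_jV_{k-j}+K'_k(1+|p_2|)$, where $\sum K_j'$ is bounded in terms of $M$ and $A_N(r)$. Multiply by $\sqrt{\pi_k}$ and use Young's convolution inequality.
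\end{proof}

\begin{Lemma}\label{lem:emb}
Assume \eqref{eq:H1} and \eqref{eq:H2}. Let $P\in D$ and $h=r(P)/(200M)$. Suppose that $P$ is a corner of a rectangle $Q\subset D$, of length $h^2$ in $t$ and $h$ in $x$, on which $r\ge0.99\,r(P)$. Then at $P$,
\[
|z_3|\le Cr^{-3/2}T_N(r),\qquad \alpha_j\le C\,1.02^{2j}\,r^{1/2}\,T_N(r)\quad\text{for } 2\le j\le(N+5)/4 .
\]
Consequently $A_N(r')\le M+Cr^{1/2}T_N(r)$ at $P$, for all $r'\le1.05\,r$.
\end{Lemma}

\begin{proof}
With norms in $L^2(Q)$,
\[
|f(P)|\le Ch^{-3/2}\big(\|f\|+h\|f_x\|+h^2\|f_t\|+h^3\|f_{xt}\|\big).
\]
Apply this to $f=z_n$ and $f=p_n$, using $\partial_xp_n=\sqrt\mu(v_{2n+2}+\phi_{2n+1})$. For $k+3\le N$ we find
\[
V_k(P)\le C(k+1)^3\,0.99^{-k}\,r^{-3/2}\,T_N(r).
\]
Likewise $|p_2(P)|\le Cr^{-3/2}T_N(r)$, because $|\phi_5|\le C(1+|p_2|)$. Now use \eqref{eq:beta}, noting that $2j-1\le N$ for the stated $j$. The last claim holds because $0.9\times1.02\times1.05<1$.
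\end{proof}

If $r=\theta\rho$ with $0<\theta\le1$, then by \eqref{eq:H1} every $P\in D$ has such a rectangle, pointing away from $x=0$.

\subsection{A Plancherel identity in the time domain}
The next Proposition uses only \eqref{eq:rel} and \eqref{eq:H1}. It therefore applies, with the same $C$ and $\Lambda_0$, to every shifted sequence $(v_{k+i})_{k\ge0}$. Put $\tilde v_k=\gamma_k\rho^k|v_k|$ and $\tilde\phi_k=\gamma_k\rho^k|\phi_k|$.

\begin{Proposition}\label{prop:id}
Let $z$ be smooth near $\overline D$ and assume \eqref{eq:H1}. There are $C,\Lambda_0$, depending only on $M$, such that the following holds for $\Lambda\ge\Lambda_0$.
\begin{enumerate}
\item If $D$ is a lens or a double lens, then for every $N\in\mathbb N$,
\begin{multline}\label{eq:F}
\frac12\int_Je^{-\Lambda\ell}\sum_{1\le k<N}\tilde v_k^2(t,0)\,dt+\Lambda\int_De^{-\Lambda\rho}\sum_{k\le N}\tilde v_k^2\,d\nu\\
\le C_\Lambda\Big(1+\int_D(v_0^2+\rho v_1^2)\,d\nu\Big)+C\int_De^{-\Lambda\rho}\sum_{k\le N}\tilde\phi_k^2\,d\nu .
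\end{multline}
Here $C_\Lambda$ depends on $M$, $\Lambda$, and bounds on $\{\rho\ge1/(4\Lambda)\}$ for the $v_k$ with $k\le2\Lambda M$.
\item If $D$ is a lens and $\sum_kk\int_D\rho^{-1}\tilde v_k^2\,d\nu<\infty$, then, with $C_\Lambda$ depending only on $M$ and $\Lambda$,
\begin{equation}\label{eq:B}
\int_Jv_0^2(t,g(t))\,dt+\Lambda\int_De^{\Lambda\rho}\sum_k\tilde v_k^2\,d\nu\le C_\Lambda\int_J\sum_k\tilde v_k^2(t,0)\,dt+C\int_De^{\Lambda\rho}\sum_k\tilde\phi_k^2\,d\nu .
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
First let $\Lambda$ be any real number and let $D$ be a lens. Put
\[
W_k(\rho)=e^{\Lambda\rho}\frac{2^k\rho^{2k+1}}{(2k+1)!},\quad W_{-1}=0,\quad \omega_k=\frac{\Lambda\rho}{2k+1},\quad S_k=2\int_DW_{k-1}v_k^2\,d\nu=\int_De^{\Lambda\rho}\frac{2k}\rho\tilde v_k^2\,d\nu .
\]
Then
\[
W_k'=e^{\Lambda\rho}\gamma_k^2\rho^{2k}(1+\omega_k),\qquad W_k''=2W_{k-1}+\Lambda e^{\Lambda\rho}\gamma_k^2\rho^{2k}(2+\omega_k).
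\]
Since $\partial\rho=-1$, the relations \eqref{eq:rel} give
\begin{multline*}
\partial\big(W_k'v_k^2+2W_kv_kv_{k+1}\big)=2W_kv_{k+1}^2-W_k''v_k^2\\
+2W_kv_kv_{k+2}+2W_k'v_k\phi_k+2W_k(\phi_kv_{k+1}+v_k\phi_{k+1}).
\end{multline*}
Integrate against $d\nu$. At $x=0$ we have $v_kv_{k+1}=0$, by the boundary condition. The key point is that $2v_kv_{k+2}=\partial_t(v_k^2)+O(v_k^2)$. This time derivative can be integrated by parts with no boundary term, because $W_k$ vanishes on $x=g(t)$. We obtain
\begin{multline}\label{eq:id}
S_{k+1}-S_k+\int_J\big[e^{\Lambda\rho}(1+\omega_k)\tilde v_k^2\big](t,0)\,dt\\
=\mathbf 1_{k=0}\int_Jv_0^2(t,g(t))\,dt+\Lambda\int_De^{\Lambda\rho}(2+\omega_k)\tilde v_k^2\,d\nu+\mathcal R_k .
\end{multline}
As $W_k\le e^{\Lambda\rho}\gamma_k\gamma_{k+1}\rho^{2k+1}$, the remainder satisfies
\[
|\mathcal R_k|\le C\int_De^{\Lambda\rho}\Big((1+|\omega_k|)\,\tilde v_k(\tilde v_k+\tilde\phi_k)+\tilde\phi_k\tilde v_{k+1}+\tilde v_k\tilde\phi_{k+1}\Big)d\nu,
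\]
with $C$ independent of $k$ and $\Lambda$. On a double lens, add the identities for $z(t,x)$ and $z(t,-x)$. The two terms $W_kv_kv_{k+1}$ at $x=0$ cancel, so \eqref{eq:id} holds with the boundary integrals of both halves.

For 1, replace $\Lambda$ by $-\Lambda$ and sum \eqref{eq:id} over $1\le k<N$. Where $|\omega_k|\le1/4$, we have $1+\omega_k\ge1/2$, $2+\omega_k\ge3/2$ and $2k/\rho\ge3\Lambda/2$. By the last inequality, $S_N$ supplies the term $k=N$ of \eqref{eq:F}. Where $|\omega_k|>1/4$, we have $\rho\ge1/(4\Lambda)$ and $k\le2\Lambda M$, and the corresponding terms in $\tilde v_k^2$ go into $C_\Lambda$. The other terms in $\tilde v_k^2$ coming from the remainders are absorbed when $\Lambda$ is large. Finally, $S_1$ and the term $k=0$ are bounded by the right-hand side of \eqref{eq:F}.

For 2, sum \eqref{eq:id} over all $k$. We have $S_0=0$, and $S_k\to0$ by assumption. Since $0\le\omega_k\le\Lambda M$,
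\[
C\omega_k\tilde v_k\tilde\phi_k\le\tfrac12\Lambda\omega_k\tilde v_k^2+C^2M\tilde\phi_k^2 .
\]
Hence, for large $\Lambda$, the terms in $\tilde v_k^2$ coming from the remainders are absorbed by $\Lambda(1+\omega_k)\tilde v_k^2$.
\end{proof}

\begin{Remark}
Take the heat equation on $\mathbb R\times(0,L)$ with $\sigma=0$ and $\Lambda=0$. The remainders vanish, and \eqref{eq:id} formally sums to $\|u\|^2=\sum_n4^nL^{4n}\|y^{(n)}\|^2/(4n)!$. This is the Plancherel formula for the multiplier $\cosh(L\sqrt{i\xi})$.
\end{Remark}

\subsection{A priori estimates}
We now apply Proposition \ref{prop:id} to the sequence $(v_{k+6})$. At $x=0$, the sum $\sum_kV_k^2$ equals
\begin{equation}\label{eq:trace}
\mu^{1-\sigma}(2r^2)^\sigma\sum_n\frac{4^n}{(4n+2\sigma)!}\,r^{4n}|y^{(n+3)}|^2 .
\end{equation}
The first estimate goes from the actuator to the sensor.

\begin{Proposition}\label{prop:fwd}
Let $z$ be smooth near the closure of a lens or a double lens $D$. Assume \eqref{eq:H1}, \eqref{eq:H2} and
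\[
\int_D(p_2^2+z_3^2+\rho p_3^2)\,d\nu\le E .
\]
Then for $r=\rho$, with $C$ depending only on $M$, $(M_k)$ and $E$,
\[
T_\infty(\rho)^2+\int_J\sum_{k\ge1}V_k^2(t,0)\,dt\le C,\qquad \alpha_j\le C\,1.02^{2j}\quad\text{on }D.
\]
\end{Proposition}

\begin{proof}
Fix a finite $N\ge3$, and let $\mathcal A(\theta)=\sup_DA_N(\theta\rho)$ for $0<\theta\le1$. The sequence $\theta^{2k}\mathbf 1_{k\le N}$ is a convex combination of the sequences $\mathbf 1_{k\le N'}$ with $N'\le N$. Thus \eqref{eq:F}, without its first term, remains true with the radius $\theta\rho$ in $\tilde v_k$ and $\tilde\phi_k$.

Suppose that $\mathcal A(\theta)\le A$. Apply Lemma \ref{lem:tame} and take $\Lambda$ large compared with $\mathcal K(A)$. This gives $T_N(\theta\rho)\le C(A)$, and then Lemma \ref{lem:emb} gives
\begin{equation}\label{eq:step}
\mathcal A(\theta')\le M+\theta^{1/2}C'(A),\qquad \theta'\le\min(1,1.05\,\theta).
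\end{equation}
The constants do not depend on $N$ or $\theta$.

Choose $\theta_0\in(0,1)$ with $\theta_0^{1/2}C'(M+1)\le1$. Since $N$ is finite and $z$ is smooth, $\mathcal A(\theta)\le M+1$ for very small $\theta$. By \eqref{eq:step} this bound propagates up to $\theta_0$, which does not depend on $N$. A fixed number of further uses of \eqref{eq:step} then bounds $\mathcal A(1)$. Apply \eqref{eq:F} and the two Lemmas once more with $\theta=1$, and let $N\to\infty$.
\end{proof}

If the closure of a trapezoid $D$ lies in the domain of a solution, we may apply this result to a slightly larger trapezoid. We get, for some $\epsilon,C>0$,
\begin{equation}\label{eq:qual}
\sum_k\int_D\gamma_k^2(\rho+\epsilon)^{2k}v_{k+6}^2\,d\nu<\infty,\qquad |U_j|\le C^j(2j)!\quad\text{on }D\quad(j\ge1).
\end{equation}
In particular the output of any solution is admissible. Moreover, on such a $D$ every shift of $(v_k)$ satisfies the summability hypothesis of \eqref{eq:B}.

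Next we remove the dependence on $E$ from the pointwise bound.

\begin{Proposition}\label{prop:int}
If a solution satisfies \eqref{eq:H1} and \eqref{eq:H2} on a lens, then $A_\infty(1.05\,\rho)\le A_*$ there, where $A_*\ge M$ depends only on $M$ and $(M_k)$.
\end{Proposition}

\begin{proof}
Let $P=(t_0,x_0)\in D$ and $s=\rho(P)$. Put $x_c=0$ if $\ell(t_0)\le2s$, and $x_c=x_0$ otherwise. Let $D'$ be the subset of $D$ on which
\[
\rho'(t,x):=\rho(t_0,x_c)-0.01\,s-\frac{2M^2}s|t-t_0|-\Big|\int_{x_c}^x\sqrt\mu\,dx'\Big|>0 .
\]
Since $|\rho_t|\le M$ and $s\le M$, we have $\rho\ge0.01\,s$ on $D'$. In the first case $D'$ is a lens. In the second case it does not meet $x=0$, and it is a double lens with axis $x=x_0$. In both cases $\rho'(P)=0.99\,s$.

Use the variables $((t-t_0)/s^2,(x-x_c)/s)$, and replace $z$, $U$, $F$ by $s^{-4}z$, $s^{-2}U$, $s^{-2}F(s^2\,\cdot)$. This preserves the equation $z_{xx}=F(U)$ and the values of $\mu$, $U_1$ and $\alpha_j$. It multiplies $D^qF$ by $s^{2q-2}$ and $v_k$ by $s^{k-4}$. The only other change is that now $U_n=(0,0,s^2z_n,sp_n,z_{n+1})$, and the bounded factors $s^2$ and $s$ affect none of the estimates above.

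By \eqref{eq:H2}, each rescaled $v_k$ with $k\ge5$ is bounded on $D'$, uniformly in $P$. So Proposition \ref{prop:fwd} applies on the rescaled $D'$, with constants independent of $P$. It gives $\alpha_j(P)\le C\,1.02^{2j}$ for $r=0.99\,s$. The claim follows because $0.9\times1.02\times1.05<0.99$.
\end{proof}

The last estimate goes from the sensor to the actuator.

\begin{Proposition}\label{prop:bwd}
Let $y$ be admissible. Let $D_g$ be a trapezoid with base $J$ such that $\overline{D_{\lambda g}}\subset\Omega_y$ for all $\lambda<1$, and assume that $z_y$ is regular on $D_g$.
\begin{enumerate}
\item If $[y]_{3,\ell,J}\le B$, then, with $C$ depending only on $M$, $(M_k)$, $B$ and $J$,
\[
\sup_{\lambda<1}\int_Jz_3^2(t,\lambda g(t))\,dt\le C,\qquad |p_2|\le C\rho^{-1/2}\quad\text{on }D_g .
\]
\item If $[y]_{3,\ell+\delta_1,J}\le B$ for some $\delta_1\in(0,1]$ and $B<\infty$, then $\overline{D_g}\subset\Omega_y$.
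\end{enumerate}
\end{Proposition}

\begin{proof}
Put $\delta_1=0$ in case 1. We work on $D=D_{\lambda g}$ with $\lambda<1$, and $\rho$ now denotes the distance attached to $D$. Constants do not depend on $\lambda$.

\medskip\noindent\textit{Step 1.} Let $0\le\delta\le\delta_1$ and $r=\rho+\delta$, and assume
\begin{equation}\label{eq:Hd}
A_\infty(\rho+\delta)\le A_*+1\quad\text{on }D.
\end{equation}
We claim that, with $C_1$ independent of $\delta$,
\begin{equation}\label{eq:claim}
\int_Jz_3^2(t,\lambda g(t))\,dt+T_\infty(r)^2\le C_1 .
\end{equation}
We do not know beforehand that $T_\infty(r)$ is finite, so we truncate. By \eqref{eq:qual} we may apply \eqref{eq:B} to $(v_{k+6+i})_k$ for $0\le i\le N$. Multiply the results by $\gamma_i^2\delta^{2i}$ and add them. The total weight of $v_{k+6}^2$, and that of $\phi_{k+6}^2$, is $\pi_k\gamma_k^2r^{2k}$, where
\[
\pi_k=r^{-2k}\sum_{i\le\min(k,N)}\binom{2k}{2i}\delta^{2i}\rho^{2k-2i}.
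\]
This is the probability that a binomial variable with parameters $2k$ and $\delta/r$ is even and at most $2N$. Let $\pi_k'$ be the probability that it is at most $2N$, which is nonincreasing in $k$. For $0<i<2k$ the binomial masses satisfy $b_i\le2\sqrt{b_{i-1}b_{i+1}}\le b_{i-1}+b_{i+1}$. Hence $\pi_k\le\pi_k'\le3\pi_k$, and so $\pi_{k+j}\le3\pi_k$.

Lemma \ref{lem:tame} and \eqref{eq:trace} now give
\[
\int_Jv_6^2(t,\lambda g(t))\,dt+\Lambda\int_De^{\Lambda\rho}\sum_k\pi_kV_k^2\,d\nu\le C_\Lambda B^2+C\int_De^{\Lambda\rho}\Big(1+p_2^2+\sum_k\pi_kV_k^2\Big)d\nu .
\]
All terms are finite by \eqref{eq:qual}. The trace $p_2(t,0)$ is $0$ or $\ddot y$, and it is bounded because $|\dot y|\le M$ and $\|y^{(3)}\|_{L^2(J)}\le2B$. So \eqref{eq:z2} and Gronwall's lemma give
\begin{equation}\label{eq:p2}
|p_2(t,x)|\le C+C\int_0^x|z_3(t,x')|\,dx' .
\end{equation}
Since $e^{\Lambda\rho}$ decreases in $x$, it follows that $\int e^{\Lambda\rho}p_2^2\,d\nu\le C_\Lambda+C\int e^{\Lambda\rho}V_0^2\,d\nu$. As $\pi_0=1$, a fixed large $\Lambda$ absorbs all the terms in $V_k$. When $N\to\infty$, the weight $\pi_k$ increases to $\frac12+\frac12((\rho-\delta)/r)^{2k}\ge\frac12$. Using Lemma \ref{lem:tame} again for the $\Phi_k$, we obtain \eqref{eq:claim}.

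\medskip\noindent\textit{Step 2.} For $\delta=0$, \eqref{eq:Hd} holds by Proposition \ref{prop:int}. Then Lemma \ref{lem:emb} gives $|z_3|\le C\rho^{-3/2}$, and \eqref{eq:p2} gives $|p_2|\le C\rho^{-1/2}$. Letting $\lambda\to1$ proves 1.

\medskip\noindent\textit{Step 3.} We prove 2. By \eqref{eq:qual} there is a fixed strip $J\times[0,x_*]$ on which $|U_j|\le C^j(2j)!$. We claim that there is $\delta_2\in(0,\delta_1/2]$, independent of $\lambda$, such that \eqref{eq:Hd} for some $0<\delta\le\delta_2$ implies \eqref{eq:Hd} for $\delta'=1.05\,\delta$. Let $P=(t,x)\in D$.
\begin{itemize}
\item If $\rho\ge21\delta$, then $\rho+\delta'\le1.05\,\rho$, and Proposition \ref{prop:int} applies.
\item If $\rho<21\delta$ and $x\le x_*$, the bound on the strip gives $A_\infty(\rho+\delta')\le M+1$, provided $\delta_2$ is small.
\item If $\rho<21\delta$ and $x>x_*$, take the rectangle of Lemma \ref{lem:emb} pointing towards $x=0$ and towards the middle of the top. It lies in $D$ if $\delta_2$ is small, and $r\ge0.99\,r(P)$ on it. Hence, for small $\delta_2$,
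\[
A_\infty(\rho+\delta')\le M+C(22\,\delta\,C_1)^{1/2}\le M+1 .
\]
\end{itemize}
This proves the claim.

For a very small $\delta>0$, which depends on $\lambda$, \eqref{eq:Hd} holds: use the first case where $\rho\ge21\delta$, and \eqref{eq:qual} elsewhere. By iteration, \eqref{eq:Hd} holds for $\delta_2$. Letting $\lambda\to1$, we find $|U_j|\le C^j(2j)!$ on all of $D_g$. Lemma \ref{lem:CK} then continues $z_y$ by a fixed distance to the right of every point of $D_g$, which proves 2.
\end{proof}

\subsection{Proof of the main results}
\begin{proof}[Proof of Theorem \ref{th:radius}]
Let $d$ be the integral in the statement. For $X'<X$, the set $\Omega_y$ contains the closure of a thin trapezoid of height $X'$ whose top is centred at $t_0$. Proposition \ref{prop:fwd} and \eqref{eq:trace} give $R_y(t_0)\ge\ell(t_0)$. Letting $X'\to X$ yields $R_y(t_0)\ge d$.

Now assume regularity, and suppose that $R_y(t_0)>d+2\delta_1$ for some $\delta_1\in(0,1]$. Near $t_0$, the function $\mu$ is bounded on $\Omega_y\cap\{x<X\}$, and it is continuous on $\Omega_y$. So we can choose a compact interval $J$ centred at $t_0$ such that
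\[
[y]_{3,d+2\delta_1,J}<\infty,\qquad \int_0^x\sqrt\mu\,dx'\le d+\delta_1\quad\text{on }\Omega_y\cap(J\times[0,X)).
\]
Let $D_g$ be a trapezoid with base $J$ and $g(t_0)=\max g=1$. Let $\lambda_*$ be the supremum of the $\lambda$ such that $\overline{D_{\lambda g}}\subset\Omega_y$. Then $0<\lambda_*\le X$, and Proposition \ref{prop:bwd} gives $\overline{D_{\lambda_*g}}\subset\Omega_y$. As $\Omega_y$ is relatively open, this contradicts the definition of $\lambda_*$.

For the last assertion, note that $X_y(t_0)=1$, since otherwise the input would be smooth near $t_0$.
\end{proof}

For Theorem \ref{th:main} we need one more inequality. Suppose that $w_t,w_{xx}\in L^2$ on $J\times(0,X)$ with $X\le1$, that $ww_x=0$ at $x=0$, and that $w_{xx}=\mu w_t+\beta w_x+f$, with $\mu$ Lipschitz and $\beta$ bounded. Let $\chi\ge0$ be a smooth cutoff supported inside $J$. Multiplying the equation by $\chi(t)(X-x)w$ and integrating by parts gives
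\begin{equation}\label{eq:LP}
\iint\chi(t)(X-x)w_x^2\le C\int_Jw^2(t,X)\,dt+C\iint(w^2+f^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $y\in\mathcal Y(I)$. It is admissible by \eqref{eq:qual}, and (i) holds by uniqueness. We prove (ii), with bounds which are local in $t$ and hold up to $x=1$.

The function $z_1$ has bounded derivatives $\partial_tz_1$ and $\partial_x^2z_1$. It solves
\[
\partial_x^2z_1=\mu\,\partial_tz_1+F_4\,\partial_xz_1+F_3z_1+F_1,
\]
whose coefficients and source are Lipschitz. Its difference quotients in $t$ have boundary values bounded in $H^1$. The local $L^2$ estimate of \cite[Ch.~IV]{LSU}, applied to these quotients, gives $z_3,p_2,\partial_xp_2\in L^2$. In particular $\partial_tG\in L^2$ in \eqref{eq:z2}.

We may thus apply \eqref{eq:LP}, with $X=1$, to the difference quotients of $z_2$. The right-hand side stays bounded because $u\in H^3_{\loc}$. Hence $(1-x)p_3^2$ is integrable.

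Let $D_g$ be a trapezoid of height $1$, with top $J$ and base in $I$. Proposition \ref{prop:fwd} applies on $D_{\lambda g}$, with constants independent of $\lambda<1$. Let $\lambda\to1$ and use \eqref{eq:trace} and monotone convergence. This gives (ii).

Conversely, assume (i) and (ii), and suppose that $X=X_y(t_0)<1$ for some $t_0$. By (i) and Theorem \ref{th:radius}, $R_y(t_0)=\int_0^X\sqrt{\mu(t_0,x)}\,dx$. By (i) again, the integrand defining $L_y$ is at least some $c>0$ near $t_0$. Therefore
\[
\liminf_{t\to t_0}L_y(t)\ge R_y(t_0)+c(1-X),
\]
which contradicts (ii). So $z_y$ is defined on $I\times[0,1)$, and it is regular there locally in time. By Proposition \ref{prop:bwd}, $z_3(\cdot,\lambda)$ is bounded in $L^2_{\loc}(I)$ as $\lambda\to1$. Since $z(\cdot,\lambda)\to u$ locally uniformly, $u\in H^3_{\loc}(I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Let $y^i\to\bar y$ in $L^2(J)$ with $[y^i]_{3,R,J}\le B$. It suffices to show that $y^i\in\mathcal Y(J')$ along a subsequence. Let $z^i$ and $\bar z$ denote the continuations.

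The $y^i$ satisfy uniform Gevrey bounds and converge in $C^\infty(J)$, so they are admissible for large $i$. By Lemma \ref{lem:CK} and compactness, $z^i\to\bar z$ with all derivatives on a fixed strip $0\le x\le x_*<1$.

Let $D_g$ be a trapezoid of height $1$, with top $\overline{J'}$ and base in the interior of $J$. For a small $\eta>0$, let $\lambda_i$ be the supremum of the $\lambda<1$ such that $\overline{D_{\lambda g}}\subset\Omega_{y^i}$ and
\[
e_i:=|U^i-\bar U|+|U^i_1-\bar U_1|\le\eta\quad\text{on }\overline{D_{\lambda g}} .
\]
Then $\lambda_i\ge x_*$ for large $i$, and we may assume that $\lambda_i\to\lambda_\infty$. If $\eta$ is small, the $z^i$ are regular on $D_{\lambda_ig}$ with uniform constants. Moreover, under either hypothesis on $R$, the corresponding lengths satisfy
\begin{equation}\label{eq:room}
\ell^i\le R-c(1-\lambda_i)
\end{equation}
for some $c>0$.

The first part of Proposition \ref{prop:bwd} gives $|p_2^i|\le C(\rho^i)^{-1/2}$. Hence $U^i$ and $U_1^i$ are uniformly H\"older continuous in $x$ on $D_{\lambda_ig}$. By Theorem \ref{th:main} the same holds for $\bar U$ and $\bar U_1$ on $D_g$. By \eqref{eq:H2}, compactness and uniqueness, $e_i\to0$ uniformly on $\overline{D_{\lambda g}}$ for every $\lambda<\lambda_\infty$; the two lower corners lie in the strip. Together with the H\"older bound, this gives $e_i\le\eta/2$ on all of $D_{\lambda_ig}$ for large $i$.

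If $\lambda_i<1$, then \eqref{eq:room} and the second part of Proposition \ref{prop:bwd} give $\overline{D_{\lambda_ig}}\subset\Omega_{y^i}$. By continuity of $e_i$, this contradicts the definition of $\lambda_i$. So $\lambda_i=1$, and the first part of Proposition \ref{prop:bwd} shows that $z^i(\cdot,1)\in H^3(J')$.
\end{proof}

\section{Linear time-varying equations}
\subsection{Proof of the Theorem}
We prove Theorem \ref{th:lin}. For \eqref{eq:lin}, the bounds \eqref{eq:H1} do not depend on the solution, and we can use Proposition \ref{prop:id} without a shift. For $k=2n+1$, the Leibniz formula and the analyticity of the coefficients give
\[
|\phi_k|\le C(|v_k|+|v_{k-1}|)+\sum_{i=1}^nC^i\frac{n!}{(n-i)!}\sum_{d=2i-1}^{2i+1}|v_{k-d}| .
\]
We have $\gamma_k/\gamma_{k-d}\le(k-d)!/k!$ and $n!/(n-i)!\le k!/(k-i)!$. The product of these two ratios is thus at most $1/(d-i)!\le1/(i-1)!$. By Young's inequality, uniformly in $N$,
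\begin{equation}\label{eq:lintame}
\sum_{k\le N}\tilde\phi_k^2\le C\sum_{k\le N}\tilde v_k^2 .
\end{equation}
Let $D_g$ be a trapezoid of height $1$, with top $J$ and base in $I$.

Suppose that $z$ has an input in $L^2_{\loc}(I)$. Then $z(\cdot,x)$ is bounded in $L^2_{\loc}(I)$, uniformly in $x$. By \eqref{eq:LP} with $w=z$ and $X\to1$, the function $(1-x)z_x^2$ is integrable, locally in time. Apply \eqref{eq:F} on $D_{\lambda g}$. Its constants do not depend on $\lambda$, because the set $\{\rho\ge1/(4\Lambda)\}$ stays in a fixed compact subset of $I\times[0,1)$. For large $\Lambda$ the last term is absorbed, by \eqref{eq:lintame}. Letting $N\to\infty$ and $\lambda\to1$ gives \eqref{eq:lincrit}.

Conversely, assume \eqref{eq:lincrit}. For $X<1$ and $R(t)=\int_0^Xa^{-1/2}dx$, we have $[y]_{3,R,J}<\infty$ for every $J$. Use Theorem \ref{th:stab} on $(0,X)$ in place of $(0,1)$, with $\bar y=0$ and a small multiple of $y$. By linearity, $z_y$ is defined on $I\times[0,X)$, and hence on $I\times[0,1)$.

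By \eqref{eq:qual} we may apply \eqref{eq:B} on $D_{\lambda g}$. With \eqref{eq:lintame}, it shows that $z(\cdot,\lambda)$ is bounded in $L^2(J)$ as $\lambda\to1$. For $\varphi\in C_c^\infty(I)$, the equation then expresses the second derivative of $x\mapsto\int z\varphi\,dt$ as a bounded function plus the derivative of a bounded function. So this function of $x$ is Lipschitz. Therefore $z(\cdot,x)$ has a weak limit in $L^2_{\loc}(I)$ as $x\to1$. \qed

\subsection{An application}\label{sec:app}
The equation studied in \cite{D} is
\[
z_t=x^2z_{xx}+xz_x+x^2z,\qquad z(t,\ell_1)=u(t),\qquad z(t,\ell_2)=0,\qquad y(t)=z_x(t,\ell_2),
\]
on $0<\ell_1<x<\ell_2$, starting from rest. After an affine change of $x$, Theorem \ref{th:lin} applies with $\sigma=1$ and $L=\log(\ell_2/\ell_1)$. The outputs for $u\in L^2_{\loc}[0,\infty)$ are thus the $y\in C^\infty(\mathbb R)$ which vanish for $t\le0$ and satisfy, for every $T>0$,
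\[
\sum_{n=0}^\infty\frac{4^nL^{4n}}{(4n+2)!}\int_0^T|y^{(n)}|^2\,dt<\infty .
\]
As the statement is local in time, it needs no spectral assumption on $(\ell_1,\ell_2)$. It is unchanged if the two lower order coefficients are replaced by any analytic functions of $(t,x)$.

In the notation of \cite{D}, these weights correspond to $s=2$, $R=L/\sqrt2$ and $\gamma=-1/2$. The value stated there is $\gamma=0$. The difference is a factor $1/\nu$ missing from the last asymptotic formula of that paper, which should read $\int_0^Lf(t)\cosh(\nu t)\,dt\sim f(L)e^{\nu L}/(2\nu)$.

\end{document}
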